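# Necessary and Sufficient Model Information for Linear Time-Invariant Output Containment Control of Heterogeneous Multi-agent Systems with Relative Output Measurements

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines how much each follower must know about the others in order to design its containment controller. Each follower measures one weighted sum of relative outputs, the graphs are known, and the controllers are linear time-invariant of any finite order. The followers may be any stabilizable and detectable systems with nonzero transfer matrix and uniquely solvable regulator equations.

Without communication there is a dichotomy. If every strong component of the sensing graph contains a follower that knows all the models in that component, containment with internal stability can be achieved on every countable catalogue of models. Otherwise, for every $\delta>0$ there is a finite catalogue on which every design is exponentially unstable for more than a fraction $1-\delta$ of the model assignments. This holds even if each follower lacks only one model of the component.

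With messages of fixed dimension, controllers can be designed from each follower's own model, for all such models, if and only if every strongly connected set of followers contains one that messages from all the others can reach. In particular, own-model design without communication is possible exactly on acyclic graphs. The negative results use unstable non-minimum-phase followers. They rest on Cartan's theorem on zero-free holomorphic functions, combined with Ramsey theory.

## 1 Introduction

Distributed control of multi-agent systems is attractive because no unit has to supervise the whole network. In containment control [1], a few well-equipped leaders mark out a safe region, and the followers must enter the convex hull of the leaders' outputs. The followers often differ in dynamics and dimension, and they may have no absolute sensors. One then wants the *design* to be distributed as well as the implementation: each follower should compute, or learn, its controller without collecting the models of the others.

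Mazouchi et al. [2] pursue this goal with relative output measurements and messages between neighbors. Their observer and control gains come from local Riccati equations, and their analysis requires an acyclic graph. The same restriction appears in Wang et al. [3]. Cycles have been admitted under additional hypotheses:

- agent-wise small-gain conditions or matrix inequalities [4–6];
- minimum-phase agents [7];
- exchange of observer states along the sensing edges [8,9].

These conditions are sufficient. They leave open whether cycles obstruct only the known methods or every method, and how much model information or communication removes the obstruction.

The classical theory of Corfmat and Morse [10] stabilizes strongly connected systems by decentralized feedback, but one station uses the entire model. Design with limited model information was formalized by Langbort and Delvenne [11] and by Farokhi et al. [12], and these are the closest works in spirit. They treat fully actuated systems with state feedback, where local design always stabilizes and only performance is lost. Other negative results concern diffusive coupling of agents with a common unstable pole [13] and distributed stability certificates [14]. To our knowledge, the model information needed for stabilization from relative outputs has not been characterized.

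This paper gives such a characterization for finite-dimensional linear time-invariant (LTI) controllers, known graphs, and the usual aggregated relative measurement. The models are those admitted by Definition 1.

**The main contributions are as follows.**

1. Without communication, a design exists for every finite catalogue of models if and only if each strong component contains a follower that knows *all* models of the component (Theorem 1). The centralized step of Corfmat and Morse is therefore unavoidable. When the condition fails, suitable catalogues make the success rate arbitrarily small, and no fixed number of exchanged bits is enough (Corollary 1).
2. With messages of fixed dimension, the pairs of sensing and communication graphs that permit own-model design for all admissible models are characterized (Theorem 2). Forwarding models along the links does not enlarge this class. The least numbers of links, receivers and relay levels are found exactly (Corollary 2).
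3. For scalar outputs and no communication, the second-order family $(s-a)/(s^2-1)$, $a>1$, already defeats every own-model design on every graph with a cycle (Theorem 3).

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the obstruction behind the first two contributions. Section 5 gives the solvability conditions, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and use $\otimes$ for the Kronecker product. For $\sigma\in\{0,1\}^\tau$, let $|\sigma|=\sum_r\sigma_r$. A *box* is a product of finite sets, called its sides. A *unit* on a disc is a holomorphic function without zeros.

### 2.2 Graph Theory

The followers form the set $\mathcal F=[n]$ and the leaders form the set $\mathcal R$. The sensing graph $\mathcal G$ has weights $a_{ij}\ge0$, with an edge from $j$ to $i$ when $a_{ij}>0$. There are no self-loops, and leaders have no incoming edges. The follower rows of the Laplacian are $[L\;\;L_0]$, where $L=[\ell_{ij}]\in\mathbb R^{n\times n}$. For $V\subseteq\mathcal F$, $L_V$ is the principal submatrix of $L$ on $V$, and $\det L_\emptyset=1$.

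A nonempty set of followers is *strongly connected* if the subgraph of $\mathcal G$ that it induces is. The maximal such sets are the *strong components*.

**Assumption 1.** Every follower can be reached from a leader in $\mathcal G$.

It is standard [15] that $L$ is then a nonsingular M-matrix and that $-L^{-1}L_0$ is row stochastic. Thus $L=\operatorname{diag}(\ell_{ii})(I-\Theta)$, where $\Theta\ge0$ has spectral radius less than one, and every $\det L_V$ is positive. The next lemma is the familiar loop expansion of a determinant [16].

**Lemma 1.** Let $\tau\ge2$, and let $\mathcal B_1,\dots,\mathcal B_\tau$ be disjoint subsets of $U\subseteq\mathcal F$. Suppose that a closed walk of $\mathcal G$ inside $U$ meets all of them. Put $U_\sigma=U\setminus\bigcup_{r:\sigma_r=1}\mathcal B_r$. Then

$$\kappa:=-\sum_{\sigma\in\{0,1\}^\tau}(-1)^{|\sigma|}\log\det L_{U_\sigma}>0. \tag{1}$$

*Proof.* We have

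$$\log\det L_V=\sum_{i\in V}\log\ell_{ii}-\sum_{g\ge1}\frac1g\operatorname{tr}\Theta_V^{\,g},$$

and the trace is a sum of positive weights over the closed walks of length $g$ in $V$. For $E\subseteq U$, the sum of $(-1)^{|\sigma|}$ over those $\sigma$ with $E\subseteq U_\sigma$ equals $1$ if $E$ meets every $\mathcal B_r$, and $0$ otherwise. Hence the terms $\log\ell_{ii}$ cancel, and $\kappa$ is a nonempty sum of positive terms. ∎

The communication graph $\mathcal G^c$ is a second directed graph on $\mathcal F$, whose edges are called *links*. Follower $i$ *hears* $j$ if $j=i$ or there is a path from $j$ to $i$ in $\mathcal G^c$. Let $\mathcal H_i$ be the set of followers that $i$ hears. A *class* is a maximal set of followers that hear one another. A set $V$ is *closed* if $\mathcal H_i\subseteq V$ for every $i\in V$.

### 2.3 Complex Analysis and Combinatorics

**Lemma 2** (Cartan [17]; see [18, Theorems 1.7 and 1.9]). For $\nu=1,2,\dots$, let $g_1^\nu,\dots,g_p^\nu$ be units on a fixed disc with sum zero. Then there are $a\ne b$ and a subsequence along which $g_a^\nu/g_b^\nu$ converges locally uniformly to a unit.

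This is a weak form of Cartan's theorem. That theorem supplies a subsequence, an index set $E$ and $b\in E$ such that the ratios $g_a^\nu/g_b^\nu$, $a\in E$, are locally bounded and their sum tends to zero. Along a further subsequence, one ratio with $a\neq b$ has a limit that is not identically zero. This limit is a unit by Hurwitz's theorem.

**Lemma 3.** Fix positive integers $\tau$ and $l$.

(a) (Product Ramsey theorem [19].) Given $N_0\le l$ and a finite number of colors, there is $N_1$ with the following property. However one colors the sub-boxes with sides of size $N_0$ of a $\tau$-dimensional box with sides of size $N_1$, some sub-box with sides of size $l$ has all its colored sub-boxes of one color.

(b) (Erdős [20].) Given $\delta>0$, there is $N$ such that every subset of $[N]^\tau$ with at least $\delta N^\tau$ elements contains a box with sides of size $l$.

## 3 Output Containment Control with Limited Model Information

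The followers and leaders obey

$$\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i\quad(i\in\mathcal F),\qquad \dot\omega_j=S\omega_j,\quad y_j=D\omega_j\quad(j\in\mathcal R), \tag{2}$$

with all outputs in $\mathbb R^q$.

**Assumption 2.** $S$ has no eigenvalue with positive real part.

**Assumption 3.** The only measurement of follower $i$ is $e_i=\sum_{j\in\mathcal F\cup\mathcal R}a_{ij}(y_i-y_j)$.

Assumptions 1–3 hold throughout.

**Definition 1.** A model $(A,B,C)$ is *admissible* if it is stabilizable and detectable, its transfer matrix is not identically zero, and the regulator equations

$$\Pi S=A\Pi+B\Gamma,\qquad C\Pi=D \tag{3}$$

have a unique solution. A *catalogue* is a set of admissible models. An *assignment* gives each follower a model from the catalogue.

Follower $i$ broadcasts a message $m_i\in\mathbb R^w$ on its outgoing links, where $w$ is arbitrary but fixed. Let $\mu_i$ be the stack of the messages that it receives. Its controller has any finite order and the form

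$$\dot z_i=F_iz_i+G_i\begin{bmatrix}e_i\\ \mu_i\end{bmatrix},\qquad u_i=H_iz_i+J_i\begin{bmatrix}e_i\\ \mu_i\end{bmatrix},\qquad m_i=M_iz_i. \tag{4}$$

**Definition 2.** Let sets $\mathcal K_i\subseteq\mathcal F$ with $i\in\mathcal K_i$ be given. A *design* specifies, for each $i$, a controller (4) as a function of the models assigned to the members of $\mathcal K_i$. These functions may depend on $i$, the weighted graphs, $(S,D)$ and the catalogue, and no regularity is required. An *own-model design* has $\mathcal K_i=\{i\}$.

**Problem 1.** Find a design such that the following hold for every assignment.

- **Property 1.** The closed-loop matrix, obtained by setting all $\omega_j$ to zero, is Hurwitz.
- **Property 2.** For all initial conditions, $e_i(t)\to0$ for every $i\in\mathcal F$.

Put $\omega_i^*=\sum_{j\in\mathcal R}[-L^{-1}L_0]_{ij}\,\omega_j$ and $\bar e_i=y_i-D\omega_i^*$. Then $e=(L\otimes I_q)\bar e$. So Property 2 implies that every $y_i$ approaches the convex hull of the leaders' outputs.

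**Remark 1.** We call the closed loop *exponentially unstable* if its matrix has an eigenvalue with positive real part. All negative results below have this form. They therefore remain true if every follower may also feed forward the leaders' states. They apply to any learning scheme that ends with a controller (4) determined by the models in $\mathcal K_i$.

The following precompensator, of a kind used in [9], reduces Problem 1 to stabilization.

**Lemma 4.** For an admissible model of follower $i$, there are a matrix $R_i$ and a compensator

$$\dot\eta_i=\bar S_i\eta_i+v_i^2,\qquad u_i=\bar\Gamma_i\eta_i+v_i^1,$$

depending only on that model and $(S,D)$, with the following property. The error $\hat x_i=\operatorname{col}(x_i-\Pi_i\omega_i^*,\ \eta_i-R_i\omega_i^*)$ obeys

$$\dot{\hat x}_i=\hat A_i\hat x_i+\hat B_iv_i,\qquad \bar e_i=\hat C_i\hat x_i,\qquad v_i=\operatorname{col}(v_i^1,v_i^2), \tag{5}$$

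and (5) is stabilizable and detectable with nonzero transfer matrix.

*Proof.* Drop the index $i$. Let $(\bar S,\bar\Gamma)$ be the observable quotient of $(S,\Gamma)$, so that $RS=\bar SR$ and $\Gamma=\bar\Gamma R$ with $R$ surjective. Since $\dot\omega^*=S\omega^*$, (3) gives (5) with

$$\hat A=\begin{bmatrix}A&B\bar\Gamma\\0&\bar S\end{bmatrix},\qquad \hat B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\qquad \hat C=[C\;\;0].$$

Stabilizability and the nonzero transfer matrix are inherited from $(A,B,C)$.

Suppose that $\operatorname{col}(x,\eta)$ is an eigenvector of $\hat A$ with eigenvalue $\lambda$, where $\operatorname{Re}\lambda\ge0$ and $Cx=0$. Detectability of $(A,C)$ gives $\eta\ne0$, so $\lambda$ is an eigenvalue of $S$. Take a row vector $\xi\neq0$ with $\xi S=\lambda\xi$. The real and imaginary parts of $(x\xi,\bar\Gamma\eta\xi)$ solve the homogeneous form of (3). Uniqueness gives $\bar\Gamma\eta=0$, contradicting the observability of $(\bar S,\bar\Gamma)$. ∎

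The error coordinates equal the original ones when the leaders' states are zero. Hence any controllers that stabilize (5), with $e=(L\otimes I_q)\bar e$, yield both properties.

## 4 An Obstruction to Distributed Design

The idea is to compare the characteristic polynomials of many assignments. Missing model information forces an algebraic relation among them. If they have no zeros in the right half-plane, this relation makes a certain alternating product vary slowly. On the other hand, the poles and zeros of the followers force that product to jump between two nearby points. The use of omitted values is reminiscent of simultaneous stabilization [21], and the use of Ramsey theory of number-on-the-forehead communication complexity [22].

For functions $f_k$ indexed by a $\tau$-dimensional box, and pairs $k_r^0\ne k_r^1$ in its sides, define

$$X=\prod_{\sigma\in\{0,1\}^\tau}\Big(f_{(k_1^{\sigma_1},\dots,k_\tau^{\sigma_\tau})}\Big)^{(-1)^{|\sigma|}}. \tag{6}$$

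A nonzero factor of $f_k$ that is independent of some coordinate of $k$ cancels from $X$.

**Lemma 5.** Let $\Psi$ be a nonzero polynomial in variables indexed by $[N_0]^\tau$. There is $N_1$ with the following property.

Let $I_1,\dots,I_\tau$ be sets of $N_1$ integers. Let $f_k^\nu$, for $k\in\prod_rI_r$ and $\nu=1,2,\dots$, be units on a fixed disc. Suppose that

$$\Psi\big((f^\nu_{\iota(a)})_{a\in[N_0]^\tau}\big)\equiv0$$

for every $\nu$ and every product $\iota$ of increasing maps $\iota_r:[N_0]\to I_r$. Then there are pairs $k_r^0\ne k_r^1$ in $I_r$ such that, along a subsequence, the moduli $|X^\nu|$ of the products (6) converge locally uniformly.

*Proof.* Take $N_1$ from Lemma 3(a), with $l=N_0+1$ and with the ordered pairs of monomials of $\Psi$ as colors.

For each $\iota$, the terms of $\Psi$ are units with sum zero. Apply Lemma 2 to the finitely many $\iota$ in turn. Along one subsequence, every $\iota$ then has distinct exponent vectors $\alpha,\beta$ of $\Psi$ such that

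$$Y_\iota^\nu=\prod_{b\in[N_0]^\tau}\big(f^\nu_{\iota(b)}\big)^{\alpha_b-\beta_b}$$

converges locally uniformly to a unit. Color $\iota$ by $(\alpha,\beta)$. There is a box with sides of size $N_0+1$ on which the color is constant.

Choose $a$ with $\alpha_a\ne\beta_a$. Let $\iota_r^0$ and $\iota_r^1$ enumerate the $r$th side of this box, omitting its $(a_r+1)$th and its $a_r$th element, respectively. These two maps differ only at $a_r$. Put $k_r^0=\iota_r^0(a_r)$, $k_r^1=\iota_r^1(a_r)$ and $\iota^\sigma=(\iota_1^{\sigma_1},\dots,\iota_\tau^{\sigma_\tau})$.

If $b\ne a$, then $\iota^\sigma(b)$ is independent of some $\sigma_r$. Therefore

$$\prod_\sigma\big(Y^\nu_{\iota^\sigma}\big)^{(-1)^{|\sigma|}}=(X^\nu)^{\alpha_a-\beta_a}.$$

The left side converges locally uniformly to a unit, which proves the claim. ∎

We now define the test models. A strictly proper scalar fraction $b/d$ in lowest terms, with $d$ monic, will stand for $q$ decoupled copies of its minimal realization. This model is admissible if $b\neq0$ and all zeros of $b$ have positive real part. Indeed, its Rosenbrock matrix is square, and it is nonsingular at the eigenvalues of $S$ by Assumption 2. Hence (3) is uniquely solvable [23].

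Given $N$ and $\varepsilon\in(0,1)$, attach to the subsets $W\subseteq[N]$ the distinct points

$$s_W=1+\varepsilon2^{-N}\sum_{k\in W}2^{k-1}\in[1,1+\varepsilon).$$

For $k\in[N]$, put

$$P_k=\frac{\prod_{W\not\ni k}(s-s_W)}{(s+1)\prod_{W\ni k}(s-s_W)},\qquad P_{\rm p}=\frac1{\prod_W(s-s_W)},\qquad P_{\rm z}=\frac{\prod_W(s-s_W)}{(s+1)^{2^N+1}}. \tag{7}$$

Thus $P_k$ has a pole at $s_W$ if $k\in W$, and a zero there otherwise.

For a closed set $V$, the *subsystem on $V$* is the closed loop of the followers in $V$ with all other outputs set to zero.

**Proposition 1.** Let $U\subseteq V$ be closed sets and let $\tau\ge2$. Let $\mathcal B_1,\dots,\mathcal B_\tau\subseteq U$ be distinct classes such that each $U\setminus\mathcal B_r$ is closed and some closed walk of $\mathcal G$ inside $U$ meets all of them. For every class $\mathcal B\subseteq V$, fix an index $r(\mathcal B)$ with $\mathcal B_{r(\mathcal B)}\ne\mathcal B$. Fix $w$ and $\delta>0$. Then there are $N$ and $\varepsilon$ for which the following holds.

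For $k\in[N]^\tau$, assign $P_{k_r}$ to the members of $\mathcal B_r$, $P_{\rm p}$ to the rest of $U$, and $P_{\rm z}$ to $V\setminus U$. Choose controllers for each $k$, in such a way that those in each class $\mathcal B$ do not depend on $k_{r(\mathcal B)}$. Then the subsystem on $V$ is exponentially unstable for more than $(1-\delta)N^\tau$ values of $k$.

*Proof.* Let $f_k$ be the characteristic polynomial of the subsystem.

*Step 1: an algebraic relation.* Follower $i$ and its controller form a strictly proper system from $\operatorname{col}(e_i,\mu_i)$ to $\operatorname{col}(y_i,m_i)$. Let $\chi_i$ be its characteristic polynomial and $T_i$ its transfer matrix. The interconnection is a constant matrix $\Xi$ determined by the graphs, and

$$f_k=\prod_{i\in V}\chi_i\cdot\det\big(I-\Xi\operatorname{diag}(T_i)\big).$$

So, except at finitely many $s$, the value $f_k(s)$ is a fixed polynomial in the numbers $\chi_i(s)$ and the entries of the $T_i(s)$. Their count $n_\theta$ depends only on the graphs, $V$, $q$ and $w$. Each of them is independent of a prescribed coordinate of $k$.

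Put $N_0=n_\theta+1$. On a box with sides of size $N_0$, the $N_0^\tau$ values $f_k(s)$ are the image, under a fixed polynomial map, of only $n_\theta N_0^{\tau-1}<N_0^\tau$ numbers. A nonzero polynomial $\Psi$ vanishes on the image of this map. Thus the $f_k$ satisfy $\Psi\equiv0$ on every such box. The polynomial $\Psi$ does not depend on $N$, $\varepsilon$, the box or the controllers.

*Step 2: values at the test points.* Stack the controllers as

$$\dot z=Fz+Ge,\qquad u=Hz+Je.$$

Here $G$ and $J$ are block diagonal, and the $(i,j)$ blocks of $F$ and $H$ vanish unless $i$ hears $j$. Let $b$ and $d$ be the diagonal matrices of the followers' numerators and denominators. Taking the Schur complement of the followers' state block gives

$$f_k(s)=\det\begin{bmatrix}d\otimes I_q-J(L_Vb\otimes I_q)&-H\\-G(L_Vb\otimes I_q)&sI-F\end{bmatrix}. \tag{8}$$

At $s=s_W$, the followers in

$$\mathcal P=U\setminus\bigcup_{r:\,k_r\notin W}\mathcal B_r$$

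have $d_i=0$, and those in $\mathcal Z=V\setminus\mathcal P$ have $b_i=0$. The set $\mathcal P$ is closed, being an intersection of closed sets. So the rows of (8) that belong to $\mathcal P$ vanish in the columns that belong to $\mathcal Z$. The two diagonal blocks are

$$\begin{bmatrix}-J_{\mathcal P}&-H_{\mathcal P}\\-G_{\mathcal P}&sI-F_{\mathcal P}\end{bmatrix}\begin{bmatrix}L_{\mathcal P}b_{\mathcal P}\otimes I_q&0\\0&I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}d_{\mathcal Z}\otimes I_q&-H_{\mathcal Z}\\0&sI-F_{\mathcal Z}\end{bmatrix}.$$

The first and last of these three matrices are block triangular when their rows and columns are grouped by class. Consequently

$$f_k(s_W)=(\det L_{\mathcal P})^q\prod_{\mathcal B\subseteq V}\varphi_{\mathcal B}, \tag{9}$$

where $\varphi_{\mathcal B}$ depends only on $s_W$ and on the models and controllers in $\mathcal B$. In particular, it is independent of $k_{r(\mathcal B)}$.

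Suppose that the $2\tau$ integers $k_r^0,k_r^1$ are distinct, and that the polynomials in (6) have no zeros with positive real part. The factors $\varphi_{\mathcal B}$ are then nonzero and cancel from (6).

- For $W=\emptyset$, the set $\mathcal P$ does not depend on $\sigma$.
- For $W=\{k_1^0,\dots,k_\tau^0\}$, it is the set $U_\sigma$ of Lemma 1.

Hence

$$X(1)=1,\qquad X\big(s_{\{k_1^0,\dots,k_\tau^0\}}\big)=e^{-q\kappa}<1, \tag{10}$$

where $\kappa$ does not depend on $\varepsilon$ or the controllers.

*Step 3: contradiction.* Take $N_1$ from Lemma 5, and then $N$ from Lemma 3(b) with $l=\tau N_1$. Suppose that the conclusion fails for a sequence $\varepsilon_\nu\to0$.

For each $\nu$, at least $\delta N^\tau$ of the polynomials $f_k^\nu$ are units on the disc $|s-1|<1$. Their indices contain a box with sides of size $\tau N_1$, and hence one with pairwise disjoint sides of size $N_1$. Along a subsequence, this box does not depend on $\nu$.

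By Step 1 and Lemma 5, some product (6) has $|X^\nu|$ converging locally uniformly along a further subsequence. Both points in (10) tend to $1$. The continuous limit would therefore take both values $1$ and $e^{-q\kappa}$ at $s=1$, which is impossible. ∎

## 5 Necessary and Sufficient Conditions for Distributed Design

### 5.1 Design without Communication

The positive direction uses the idea of Corfmat and Morse [10]. The required form is proved here for completeness.

**Lemma 6.** Let $\mathcal C$ be a strong component and let $h\in\mathcal C$. Consider the systems (5), $i\in\mathcal C$, with measurements $e_{\mathcal C}=(L_{\mathcal C}\otimes I_q)\bar e_{\mathcal C}$. For Lebesgue almost all $(K_i)_{i\ne h}$, the feedback $v_i=K_ie_i$, $i\ne h$, leaves a system that is stabilizable from $v_h$ and detectable from $e_h$.

*Proof.* Write the stacked system, of order $\bar n$, as

$$\dot x=\mathbf Ax+\sum_i\mathbf B_iv_i,\qquad e_i=\mathbf C_ix.$$

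Let $\Lambda$ be the complex plane with the uncontrollable and unobservable eigenvalues of the individual systems (5) removed. It contains the closed right half-plane. For $Z\subseteq\mathcal C$, put $p_Z=\sum_{i\notin Z}\dim v_i$ and

$$\mathbf M_Z(\lambda)=\begin{bmatrix}\lambda I-\mathbf A&-\mathbf B_{\mathcal C\setminus Z}\\ \mathbf C_Z&0\end{bmatrix}.$$

We establish two rank bounds.

(i) $\operatorname{rank}\mathbf M_Z(\lambda)\ge\bar n$ for all $\lambda\in\Lambda$. For a vector in the kernel, the components $(\hat x_i,v_i)$ with $i\notin Z$ lie in the kernels of $[\lambda I-\hat A_i\;\;-\hat B_i]$. These have total dimension $p_Z$. If these components vanish, then invertibility of $L_Z$ gives $\hat C_i\hat x_i=0$ for $i\in Z$. Also $(\lambda I-\hat A_i)\hat x_i=0$, so $\hat x_i=0$. Thus the nullity is at most $p_Z$.

(ii) If $\emptyset\ne Z\ne\mathcal C$, the rank is at least $\bar n+1$ for all but finitely many $\lambda$. Indeed, some $i\in Z$ and $j\notin Z$ have $\ell_{ij}\ne0$, so the transfer matrix from $v_j$ to $e_i$ is nonzero.

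Now allow complex gains. Suppose that the closed loop has an eigenvector $x$ with eigenvalue $\lambda\in\Lambda$ and $\mathbf C_hx=0$. Put $Z=\{i:\mathbf C_ix=0\}\ni h$, and let $v_i=K_i\mathbf C_ix$ for $i\notin Z$. Then $(x,v)\in\ker\mathbf M_Z(\lambda)$, and $Z\ne\mathcal C$ by (i).

By (i) and (ii), the pairs consisting of $\lambda\in\Lambda$ and a line in this kernel form a constructible set of dimension at most $p_Z-1$. For each pair that can occur, $\mathbf C_ix\neq0$ for $i\notin Z$. So the equations $K_i\mathbf C_ix=v_i$ impose $p_Z$ independent affine conditions on the gains. Since there are finitely many $Z$, the bad gains lie in a proper algebraic subset. Its real points have measure zero.

This count used only (i) and (ii). Transposition exchanges $\mathbf M_Z$ and $\mathbf M_{\mathcal C\setminus Z}$, up to signs. The dual system therefore satisfies the same bounds, which proves stabilizability. ∎

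**Theorem 1.** Suppose that there are no communication links.

(a) If every strong component $\mathcal C$ contains a follower $h$ with $\mathcal C\subseteq\mathcal K_h$, then Problem 1 is solvable for every finite or countable catalogue.

(b) Otherwise, for every $\delta>0$ there is a finite catalogue on which every design is exponentially unstable for more than a fraction $1-\delta$ of all assignments.

*Proof.* (a) Give each follower the compensator of Lemma 4, and select one follower $h$ as above in each component. For each other follower $i$ and each model in the catalogue, draw a gain $K_i$ with independent Gaussian entries.

There are countably many assignments. So, with probability one, the conclusion of Lemma 6 holds for all components and all assignments. Fix such a choice of gains.

A follower that was not selected applies $v_i=K_ie_i$, which depends only on its own model. The selected follower knows the models in its component, and hence the gains. It applies an observer-based stabilizing controller for the system of Lemma 6. The closed-loop matrix is block triangular with respect to the components, and its diagonal blocks are Hurwitz.

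(b) Let $\mathcal C$ be a component with no such follower. Then $\tau=|\mathcal C|\ge2$. Label its members $1,\dots,\tau$, and choose $r(i)\in\mathcal C\setminus\mathcal K_i$ for each of them.

All classes are singletons and all sets are closed. Apply Proposition 1 with $U=V=\mathcal C$ and $\mathcal B_i=\{i\}$, and take the catalogue $\{P_1,\dots,P_N\}$.

Fix a design and the models outside $\mathcal C$. The subsystem on $\mathcal C$ is exponentially unstable for more than $(1-\delta)N^\tau$ assignments on $\mathcal C$. Its matrix is a diagonal block of the block triangular closed-loop matrix. Summing over the models outside $\mathcal C$ completes the proof. ∎

**Corollary 1.** In case (b), the following hold.

1. On the same catalogue, every randomized design has an assignment on which it succeeds with probability less than $\delta$. The followers may share their randomness.
2. For every integer $b\geq 0$, there is a finite catalogue on which Problem 1 remains unsolvable if the followers may first broadcast $b$ bits in total about their models, by any deterministic interactive protocol.

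*Proof.* The first statement follows by averaging over assignments.

For the second, there are fewer than $2^{b+1}$ transcripts. Fixing the transcript turns the followers' rules into a design in the sense of Definition 2, extended arbitrarily where it is undefined. If the protocol always succeeded, one of these designs would succeed on at least a fraction $2^{-b-1}$ of the assignments. This contradicts Theorem 1(b) with $\delta=2^{-b-1}$. ∎

### 5.2 Own-Model Design with Communication

Consider the following condition on the two graphs.

**Condition (H).** Every strongly connected set of followers contains a follower that hears all its members.

**Theorem 2.**

(a) If (H) holds, an own-model design with $w=nq$ solves Problem 1 for the catalogue of all admissible models.

(b) If (H) fails, then for every $w$ there is a finite catalogue on which every own-model design is exponentially unstable for some assignment.

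(c) If (H) fails, then for every $w$, every design with $\mathcal K_i=\mathcal H_i$ for the catalogue of all admissible models is exponentially unstable for some assignment.

*Proof.* (a) Order the followers recursively. List the strong components so that sensing edges between components point forward. In each component $\mathcal C$, put first a follower $h$ that hears all of $\mathcal C$, and set $\mathcal C_h=\mathcal C$. Then order $\mathcal C\setminus\{h\}$ by the same procedure, applied to the subgraph it induces.

Every follower $i$ receives a set $\mathcal C_i$ with $i\in\mathcal C_i\subseteq\mathcal H_i$. Any follower outside $\mathcal C_i$ that is sensed by a member of $\mathcal C_i$ precedes $i$. Indeed, at some stage of the recursion it was either put first or placed in an earlier component. Since $e=(L\otimes I_q)\bar e$, there are constants $c_{ij}$ such that

$$\sum_{j\in\mathcal C_i}[L_{\mathcal C_i}^{-1}]_{ij}\,e_j=\bar e_i+\sum_{j\text{ precedes }i}c_{ij}\,\bar e_j. \tag{11}$$

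Follower $i$ keeps a state $\rho_{ij}\in\mathbb R^q$ for each $j\in\mathcal H_i$, with

$$\dot\rho_{ii}=-\rho_{ii}+e_i,\qquad \dot\rho_{ij}=-\rho_{ij}+\rho_{i'j}\quad(j\ne i).$$

Here $i'$ is the predecessor of $i$ on a shortest communication path from $j$. These states, padded with zeros, form its message.

Each $\rho_{ij}$ is $e_j$ passed through at most $n$ filters $1/(s+1)$. By adding local filters and combining as in (11), follower $i$ obtains a signal $\zeta_i$ satisfying

$$\Big(\frac{d}{dt}+1\Big)^n\zeta_i=\bar e_i+\sum_{j\text{ precedes }i}c_{ij}\,\bar e_j .$$

The cascade of (5) with $(s+1)^{-n}I_q$ is stabilizable and detectable, because the filter is stable and has no finite zeros. It depends only on the model of follower $i$. Let that follower apply an observer-based stabilizing controller for the cascade, driven by $\zeta_i$.

By induction along the order, all errors $\hat x_i$ and all observer states decay exponentially. The filter states then decay too. This gives both properties.

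(b) Let $\mathcal C$ violate (H), and put $U=\bigcup_{i\in\mathcal C}\mathcal H_i$, a closed set. Call a class $\mathcal B\subseteq U$ *terminal* if no follower in $U\setminus\mathcal B$ hears it. Equivalently, $U\setminus\mathcal B$ is closed.

Every member of $U$ is heard by a member of $\mathcal C$, so every terminal class meets $\mathcal C$. Every member of $U$ is also heard by some terminal class. If there were only one terminal class, its members in $\mathcal C$ would hear all of $\mathcal C$. Hence there are two, $\mathcal B_1$ and $\mathcal B_2$, and a closed walk in $\mathcal C$ meets both.

Apply Proposition 1 with $V=\mathcal F$, $\tau=2$ and $\delta=1$. Set $r(\mathcal B_1)=2$, and $r(\mathcal B)=1$ for all other classes. Every own-model design satisfies the independence hypothesis, so (7) is the required catalogue.

(c) Make the same choices with $V=U$. The controllers in $U$ depend only on models in $U$. Since $\mathcal B_1$ and $\mathcal B_2$ are terminal, the independence hypothesis holds again. Some assignment on $U$ therefore gives the subsystem on $U$ an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$.

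Assign the admissible model $(s-\lambda)(s-\bar\lambda)/(s+1)^3$ to every follower outside $U$. Consider (8) for the whole network at $s=\lambda$. The rows belonging to $U$ vanish in the columns outside $U$, and the diagonal block on $U$ is singular. So $\lambda$ is a closed-loop eigenvalue. ∎

**Remark 2.** Condition (H) holds if $\mathcal G$ is acyclic. It also holds if every sensing edge between followers is a link, in agreement with [8]. The setting of [2] has both features, and either one alone permits own-model design.

The *cycle rank* [24] of a directed graph is defined recursively. It is zero for an acyclic graph. For a strongly connected graph with at least two nodes, it is one plus the least rank obtainable by deleting a node. In general it is the largest rank of a strong component.

**Corollary 2.** Consider the communication graphs that permit an own-model design for all admissible models.

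1. The graph without links is among them if and only if $\mathcal G$ is acyclic.
2. The least number of links is $n$ minus the number of strong components.
3. The least number of followers with an incoming link is the size of a smallest set of followers that meets every cycle of $\mathcal G$.
4. Among the acyclic ones, the least possible length of a longest communication path is the cycle rank of $\mathcal G$.

*Proof.* By Theorem 2, these are the graphs satisfying (H). This gives statement 1.

For statement 2, all but one member of each component need an outgoing link. Conversely, one communication path through each component satisfies (H).

For statement 3, every cycle must contain a follower with an incoming link. Conversely, link every follower to every other follower in a set that meets all cycles.

For statement 4, consider a strongly connected set of rank $r\ge1$ and remove a member that hears all of it. The remainder has a component of rank at least $r-1$. By induction there is a chain of $r+1$ distinct followers, each hearing the next, and hence a path of length at least $r$.

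Conversely, perform an optimal recursive deletion, continued until every follower is deleted. Link each follower to the follower whose deletion created its component, if there is one. Paths then have length at most the cycle rank. The first deleted member of any strongly connected set hears the whole set. ∎

### 5.3 Second-Order Followers

The models (7) have high order, and a pole of one can be a zero of another. Neither feature is needed to rule out own-model design if an infinite catalogue is allowed.

**Theorem 3.** Let $q=1$, suppose that there are no links, and let $\mathcal G$ have a cycle. Let $a_1,a_2,\dots>1$ be distinct numbers tending to $1$. On the catalogue of models $(s-a_k)/(s^2-1)$, every own-model design is exponentially unstable for some assignment.

*Proof.* Suppose not. Take two followers $i,j$ in one strong component $\mathcal C$, and fix the models of the others.

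For a follower with zero $a$, write the transfer function of its controller as $-\beta/\alpha$, where $\alpha$ is the controller's characteristic polynomial. Associate with it the polynomial vector

$$\operatorname{col}\big((s^2-1)\alpha,\ (s-a)\beta\big).$$

The characteristic polynomial of the subsystem on $\mathcal C$ is $\det(\Delta_1+\Delta_2L_{\mathcal C})$, where the diagonal matrices $\Delta_1,\Delta_2$ list the first and second entries of these vectors.

Let $\xi_k$ be the vector of $i$ with zero $a_k$, and $\xi'_l$ that of $j$ with zero $a_l$. The characteristic polynomial has the form $f_{kl}=\xi_k^TQ\xi'_l$ for a fixed polynomial matrix $Q$, with

$$Q(1)=c\begin{bmatrix}\det L_{\mathcal C\setminus\{i,j\}}&\det L_{\mathcal C\setminus\{i\}}\\ \det L_{\mathcal C\setminus\{j\}}&\det L_{\mathcal C}\end{bmatrix}.$$

Here $c\ne0$ because $f_{kl}(1)\ne0$. By Lemma 1, $Q(1)$ is nonsingular.

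Since $f_{kl}$ vanishes at neither $1$ nor $a_l$, the second entry of $\xi'_l$ is nonzero at $1$, and the first is nonzero at $a_l$. Their ratio is thus a nonzero rational function that vanishes at $a_l$. So infinitely many different ratios occur.

Choose three values of $l$ with different ratios and label them $1,2,3$. The vectors $c_l=Q\xi'_l$ are pairwise independent over the rational functions. Hence $b_1c_1+b_2c_2+b_3c_3=0$ for some nonzero polynomials $b_l$.

Choose $\varrho\in(0,1)$ so that $b_1b_2b_3\det[c_1\;c_2]$ has no zeros in $0<|s-1|<\varrho$. On this punctured disc, the holomorphic functions $-b_1f_{k1}/(b_2f_{k2})$ omit $0$ and $1$. Apply Montel's theorem, pass to a subsequence in $k$, and exchange the labels $1$ and $2$ if necessary. Then $f_{k1}/f_{k2}$ is uniformly bounded on the circle $|s-1|=\varrho/2$.

The vectors $g_k=\xi_k/f_{k2}$ are holomorphic in $|s-1|<1$ and satisfy

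$$g_k^T[c_1\;\;c_2]=[\,f_{k1}/f_{k2}\;\;\;1\,].$$

They are therefore uniformly bounded on the circle, and inside it by the maximum principle. A subsequence converges locally uniformly to some $g$ with $g^Tc_2\equiv1$. But the first entry of $g_k$ vanishes at $1$, and the second vanishes at $a_k\to1$. Hence $g(1)=0$, a contradiction. ∎

**Remark 3.** The scope of the negative results should be noted.

- The hard catalogues have unstable poles and zeros close together. The results do not exclude local design for restricted classes, such as the minimum-phase agents of [7]. No explicit value of $\varepsilon$ is obtained.
- Assumption 3 matters. If each edge is measured separately and the graph is known, edges can be discarded to leave a forest.
- Nothing is claimed for time-varying controllers, which can be stronger in decentralized control [25], or for adaptive controllers that identify the rest of the network online.

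## 6 Illustrative Examples

**A ring.** Let follower 2 sense follower 1, and follower 3 sense follower 2, with unit weights. Let follower 1 sense follower 3 with unit weight and the leaders with total weight one. Then

$$L=\begin{bmatrix}2&0&-1\\-1&1&0\\0&-1&1\end{bmatrix}.$$

Every proper principal minor is the product of its diagonal entries, while $\det L=1$. So $e^{-\kappa}=1/2$ for the three singletons.

Suppose first that there are no links. If each follower knows its own model and that of the follower it senses, Theorem 1(b) applies. If one follower knows all three models and the others know only their own, Theorem 1(a) applies.

Now consider own-model design. The links $1\to2$ and $1\to3$ violate (H), whereas $1\to3$ and $2\to3$ satisfy it. In the latter case, (11) reads

$$e_1+2e_2+2e_3=\bar e_3,\qquad \tfrac12e_1=\bar e_1-\tfrac12\bar e_3,\qquad e_2=\bar e_2-\bar e_1 .$$

The ring has become a cascade in the order $3,1,2$.

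**A bidirectional platoon.** Let $n$ followers form a line, each sensing its adjacent followers, with at least one also sensing a leader. Suppose that each knows the models within $r$ hops and that there are no links. By Theorem 1, a design exists for every finite catalogue if and only if $r\ge\lfloor n/2\rfloor$. No fixed radius works for all $n$.

For own-model design on all admissible models, Corollary 2 gives three separate minima: $n-1$ links, $\lfloor n/2\rfloor$ receivers, and $\lfloor\log_2n\rfloor$ relay levels in an acyclic communication graph.

## 7 Conclusions

The information needed for LTI output containment from aggregated relative measurements was characterized in two settings. Without communication, solvability on every finite catalogue requires one follower in each strong component to know all its models, and this is sufficient even for countable catalogues. With messages of fixed dimension, own-model design for all admissible models is possible exactly under Condition (H). In the absence of communication, acyclicity is thus a necessary condition for general own-model design. A characterization for arbitrary knowledge sets combined with arbitrary communication graphs remains open.
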